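\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}

\begin{document}
\title{Parallel Local Graph Clustering in Polylogarithmic Depth\\ with a Nearly Linear Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local clustering algorithms spread probability mass from a seed vertex and round the resulting vector to a cluster. Shun, Roosta-Khorasani, Fountoulakis, and Mahoney parallelized the standard algorithms of this kind, with costs that grow with the length of the diffusion. We remove this dependence by preprocessing the graph once. For a connected, unweighted, undirected graph with $n$ vertices and $m$ edges, we build a randomized index of $\Ot(n)$ words in $\Ot(m)$ work and polylogarithmic depth. Given the index, any seed, and polynomially bounded parameters, we approximate the personalized PageRank vector, the lazy random walk distribution, or the heat kernel vector to degree-normalized error $\epsilon$ in $\Ot(1/\epsilon)$ work and polylogarithmic depth, with high probability. The PageRank vector meets the residual guarantee of Andersen, Chung, and Lang, so their clustering guarantee applies to it. We also prove that preprocessing is necessary: any PageRank algorithm with this work and depth needs an index of $n/\polylog(n)$ bits.
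\end{abstract}

\section{Introduction}\label{sec:intro}
A local clustering algorithm looks for a low-conductance set near a seed vertex while examining only a small part of the graph. The best-known examples approximate a diffusion from the seed and then apply a sweep cut. Nibble~\cite{ST13} uses $T$ steps of a lazy random walk, PR-Nibble~\cite{ACL06} uses personalized PageRank with teleportation parameter $\alpha$, and HK-PR~\cite{KG14} uses the heat kernel at time $t$. Better clusters call for longer diffusions. To detect a cluster of conductance $\phi$, one takes $T$, $1/\alpha$, or $t$ to be roughly $1/\phi$.

Shun, Roosta-Khorasani, Fountoulakis, and Mahoney~\cite{SRFM16} gave shared-memory parallel versions of these algorithms whose work matches the sequential bounds (Table~\ref{table:bounds}). In particular, their parallel PR-Nibble takes $O(1/(\alpha\epsilon))$ work for error $\epsilon$. They prove no depth bound for it, and their depth bounds for Nibble and HK-PR are at least linear in the length of the diffusion.

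The sequential cost of PageRank has since been reduced. Cui, Wei, and Yang~\cite{CWY26}, extending~\cite{WY26}, obtain $\Ot(\min\{1/(\sqrt\alpha\epsilon),1/\epsilon^2\})$ work with a sequence of $\Ot(\min\{1/\sqrt\alpha,1/\epsilon\})$ linear solves. Zhou~\cite{Zhou26} obtains $\Ot(1/(\sqrt\alpha\epsilon))$ work deterministically. Li, Xu, Yang, and Zhou~\cite{LXYZ26} obtain $\epsilon^{-1-o(1)}$ expected work with an idealized linear solver. These algorithms discover the graph by following edges, so on a long cycle they need as many rounds as the radius of their output. Polylogarithmic depth is available from global methods, such as the solver of Peng and Spielman~\cite{PS14}, but these process the whole graph for every seed.

Shun et al.\ motivate their work by interactive use, in which a graph stays in memory while an analyst issues one query after another. In that setting it is natural to do some extra computation when the graph is loaded. \emph{We show that after $\Ot(m)$ work of preprocessing, which leaves an index of $\Ot(n)$ words, each of the three diffusions can be approximated in $\Ot(1/\epsilon)$ work and polylogarithmic depth.} The graph is connected, unweighted, and undirected, the parameters are polynomially bounded in $n$, and the guarantees hold with high probability. One index serves all seeds and all parameter values, even when they are chosen adaptively. The main result is Theorem~\ref{thm:pr}, for PageRank. As a consequence, from a good seed in a set of volume $k\le m$ and conductance $\phi$, we find a cluster of conductance $O(\sqrt{\phi\log n})$ in $\Ot(k)$ work and polylogarithmic depth. To our knowledge, no earlier method answers such queries with local work and polylogarithmic depth from an index of nearly linear size.

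\begin{table}[t]
\centering\small
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Shun et al.~\cite{SRFM16}, no index} & \multicolumn{2}{c}{This paper, $\Ot(n)$-word index}\\
Diffusion & Work & Depth & Work & Depth\\\hline
Lazy walk (Nibble) & $O(T/\epsilon)$ & $O(T\log(1/\epsilon))$ & $\Ot(1/\epsilon)$ & $\polylog(n)$\\
PageRank (PR-Nibble) & $O(1/(\alpha\epsilon))$ & none stated & $\Ot(1/\epsilon)$ & $\polylog(n)$\\
Heat kernel (HK-PR) & $O(N^2+N\ee^t/\epsilon)$ & $O(Nt\log(1/\epsilon))$ & $\Ot(1/\epsilon)$ & $\polylog(n)$
\end{tabular}
\caption{Cost of one query. $N$ is the Taylor degree used by HK-PR, and $\Ot$ hides $\polylog(n)$ factors.}\label{table:bounds}
\end{table}

The index consists of chains of repeatedly squared and sparsified graphs, as in~\cite{PS14}. The usual spectral guarantee for such a chain does not control individual coordinates well enough for our purpose. We prove that effective resistance sampling also preserves a fixed PageRank vector in the $\ell_\infty$ norm. Random walks of $O(\log n)$ steps through a chain then locate every vertex whose degree-normalized PageRank is close to the maximum. One linear solve on those vertices halves the maximum for the residual, which lets us double the teleportation rate. After $O(\log n)$ repetitions we have a region of volume $\Ot(1/\epsilon)$ on which all three diffusions can be computed.

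We complement the algorithms with a lower bound (Theorem~\ref{thm:lower}). Without an index, there are instances on which $\Ot(1/\epsilon)$ work forces depth $\Omega(1/\sqrt\alpha)$. With $\Ot(1/\epsilon)$ work and polylogarithmic depth, the index must have $n/\polylog(n)$ bits. Our PageRank algorithm is therefore optimal in work, depth, and index size up to polylogarithmic factors. We have not optimized these factors or implemented the algorithms. For short diffusions, such as constant $\alpha$, the work bounds of~\cite{SRFM16} are smaller than ours.

\section{Preliminaries}\label{sec:prelims}
\myparagraph{Graph Notation} The graph $G=(V,E)$ is simple, connected, unweighted, and undirected, and is stored as adjacency arrays. It has $n$ vertices, $m$ edges, degree vector $d$, degree matrix $D$, adjacency matrix $A$, and Laplacian $L=D-A$. For $S\subseteq V$ we write $\vol(S)=\sum_{v\in S}d(v)$. The \defn{conductance} $\phi(S)$ is the number of edges leaving $S$ divided by $\min\{\vol(S),2m-\vol(S)\}$. The indicator vector of $v$ is $\chi_v$, and the seed vertex is $s$. A subscript $S$ denotes a subvector or principal submatrix, and vectors on $S$ are extended by zero. Products, inequalities, and positive parts $(\cdot)^+$ of vectors are entrywise. The symbol $\preceq$ denotes the semidefinite order.

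\myparagraph{Diffusions} Let $W=(I+AD^{-1})/2$ be the lazy walk matrix, so that $Wd=d$. For $\lambda>0$ put $M_\lambda=L+\lambda D$ and $R_\lambda=\lambda M_\lambda^{-1}$. The \defn{PageRank} vector of $y$ is
\[
\pr_\alpha(y)=\alpha\sum_{j\ge0}(1-\alpha)^jW^jy=DR_\lambda y,\qquad\text{where }\lambda=\frac{2\alpha}{1-\alpha}.
\]
The \defn{heat kernel} vector is $h_t=\exp(-t(I-AD^{-1}))\chi_s=\exp(-2t(I-W))\chi_s$. We call $p\ge0$ an \defn{$\epsilon$-approximation} of a probability vector $\pi$ if $0\le\pi-p\le\epsilon d$ and $\vol(\supp\,p)\le2/\epsilon$.

\myparagraph{Parallel Model} As in~\cite{SRFM16}, we use the work-depth model with concurrent memory access and unit-cost operations on real numbers. Sparse vectors are stored as sorted lists and handled by parallel sorting and prefix sums. Throughout, $\epsilon,\alpha\in(0,1)$, and we assume that $1/\epsilon$, $1/\alpha$, $1/(1-\alpha)$, $T$, and $t$ are \defn{polynomially bounded}, that is, at most $n^c$ for a fixed constant $c$. ``With high probability'' means with probability at least $1-n^{-c'}$, for any constant $c'$ fixed in advance. The letter $C$ denotes a sufficiently large constant, and $n$ is assumed large.

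\myparagraph{Linear Systems} Let $K$ be the Laplacian of a nonnegatively weighted graph on $V$ plus a positive diagonal matrix. We use the following standard facts. Each $K_S^{-1}$ is entrywise nonnegative, and its entries do not increase when the diagonal of $K$ increases. If $f$ attains a positive maximum at $v$, then $(Kf)(v)>0$ (the \defn{maximum principle}). If the diagonal part is $\gamma D$, then $K\one=\gamma d$.

The solver of Peng and Spielman~\cite{PS14} takes such a matrix $K_S$, with $q$ nonzeros and condition number $\kappa$, and a vector $y$. With constant probability it returns $K_S^{-1}y$ to relative error $\zeta$ in the energy norm, in $q\cdot\polylog(q\kappa/\zeta)$ work and $\polylog(q\kappa/\zeta)$ depth. All of our systems have eigenvalues in $[n^{-O(1)},n^{O(1)}]$ and right-hand sides of norm at most $n^{O(1)}$. Running $O(\log n)$ copies and keeping the smallest residual therefore gives $\ell_1$ error at most $n^{-C}$ with high probability, in $\Ot(q)$ work and polylogarithmic depth. We call this a \defn{solve}.

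The \defn{resistance} between $a$ and $b$ is $\rho_K(a,b)=(\chi_a-\chi_b)^\top K^{-1}(\chi_a-\chi_b)$. By the random projection of Spielman and Srivastava~\cite{SS11}, $O(\log n)$ solves give estimates $\rho_K\le\tilde\rho\le2\rho_K$ for all edges with high probability.

\myparagraph{Concentration} Besides the Chernoff--Hoeffding bounds, we use two inequalities. Suppose a martingale starts at $0$, has increments bounded by $b$ in absolute value, and has conditional variances summing to at most $\sigma^2$. Then its final value exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2\sigma^2+2ab/3))$~\cite{Freedman75}. For independent, symmetric, mean-zero $n\times n$ matrices $Y_i$ with $\|Y_i\|\le b$ and $\|\sum\E Y_i^2\|\le\sigma^2$, the probability that $\|\sum Y_i\|>a$ is at most $n$ times the same expression~\cite{Tropp12}.

\section{Parallel Algorithms}\label{sec:paralg}
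Every query has two stages. The first uses the index to find a small region of the graph, and the second computes the diffusion on that region with $O(\log n)$ solves. The first stage is common to all of the diffusions, so we develop it first, in Sections~\ref{sec:sampling}--\ref{sec:cover}. Sections~\ref{sec:nibble}--\ref{sec:hk} treat the individual diffusions.

\subsection{Edge Sampling}\label{sec:sampling}
In this subsection $H$ is a multigraph on $V$ with positive weights $w_e$ and Laplacian $L_H$, and $K=L_H+\gamma D$ for some $\gamma>0$. The matrix $D$ and the number $m$ still refer to $G$. For an edge $e=(a,b)$, write $\nabla_ef=f(a)-f(b)$. Let $\beta=\sqrt{\ln(1+2m)}$. The first lemma bounds the total sensitivity of one entry of $K^{-1}r$ to the edge weights.

\begin{lemma}\label{lem:overlap}
Let $r\ge0$, $u\in V$, $f=K^{-1}r$, and $g=K^{-1}\chi_u$. Then $\sum_ew_e|\nabla_ef||\nabla_eg|\le\beta\|f\|_\infty$.
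\end{lemma}
\begin{proof}
Let $F=\|f\|_\infty$, $\nu=\chi_u+d/(2m)$, and $\bar g=K^{-1}\nu=g+\one/(2m\gamma)$. For $e=(a,b)$ put $\bar g_e=\bar g(a)+\bar g(b)$. Let $\psi=\ln(\one+2m\gamma g)\ge0$. Since $\gamma d^\top g=1$, we have $\psi(u)\le\beta^2$. The inequality $(y-z)^2/(y+z)\le\frac12(y-z)(\ln y-\ln z)$ for $y,z>0$ gives
\[
\sum_ew_e\frac{(\nabla_eg)^2}{\bar g_e}\le\tfrac12\psi^\top L_Hg\le\tfrac12\psi^\top Kg=\tfrac12\psi(u)\le\tfrac12\beta^2.
\]
Next let $\Gamma(a)=\sum_{e\ni a}w_e(\nabla_ef)^2$. Expanding the squares shows that
\[
\Gamma=2f\cdot(L_Hf)-L_H(f^2)=2f\cdot r-K(f^2)-\gamma D(f^2)\le2Fr-K(f^2).
\]
Hence $\sum_ew_e\bar g_e(\nabla_ef)^2=\bar g^\top\Gamma\le\nu^\top(2Ff-f^2)\le F^2\|\nu\|_1=2F^2$. The Cauchy--Schwarz inequality combines the two estimates.
\end{proof}

The spectral part of the next lemma is the familiar guarantee of~\cite{SS11}. The $\ell_\infty$ part is what our queries need.

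\begin{lemma}\label{lem:sampling}
Suppose $H$ has $N\le n^{O(1)}$ edges. Fix $r\ge0$ and $0<\eta\le1/2$, and let $k=C\eta^{-2}\log^3n$. Keep each edge independently with a probability $p_e$ satisfying $kw_e\rho_K(e)\le p_e\le1$, and give it weight $w_e/p_e$ if it is kept. Let $K'$ be the Laplacian of the sample plus $\gamma D$. With high probability,
\[
(1-\eta)K\preceq K'\preceq(1+\eta)K\qquad\text{and}\qquad\|K'^{-1}r-K^{-1}r\|_\infty\le\eta\|K^{-1}r\|_\infty.
\]
\end{lemma}
\begin{proof}
Let $\xi_e$ be the change in the weight of $e$. Then $\E\xi_e=0$, $|\xi_e|\le w_e/p_e$, and $\E\xi_e^2\le w_e^2/p_e$. For the analysis, apply the changes one at a time in a uniformly random order. Let $K^{(i)}$ be the matrix after $i$ changes, $f_i=(K^{(i)})^{-1}r$, and $F=\|f_0\|_\infty$.

For a fixed order and a fixed $i$, the matrix $K^{-1/2}(K^{(i)}-K)K^{-1/2}$ is a sum of independent mean-zero matrices, to which the matrix inequality applies with $b=\sigma^2=1/k$. A union bound shows that, with high probability,
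\begin{equation}\label{eq:spectral}
(1-\eta)K\preceq K^{(i)}\preceq(1+\eta)K\qquad\text{for all }i.
\end{equation}
Let $\tau$ be the first $i$ for which $K^{(i)}\not\succeq K/2$ or $\|f_i\|_\infty>2F$, and let $\tau=N$ if there is none.

Fix $u\in V$ and condition on the first $i$ changes, where $i<\tau$. Write $f=f_i$, $g=(K^{(i)})^{-1}\chi_u$, and $\rho=\rho_{K^{(i)}}\le2\rho_K$. Every unprocessed edge $e=(a,b)$ satisfies
\[
|\xi_e|\rho(e)\le2/k\le1/2,\qquad\rho(e)\,\E\xi_e^2\le2w_e/k,\qquad|\nabla_ef|\le2F,\qquad|\nabla_eg|\le\rho(e).
\]
The third bound holds because $0\le f\le2F$. For the fourth, let $y=(K^{(i)})^{-1}(\chi_a-\chi_b)$. Since $d^\top y=0$, the vector $y$ takes both signs. By the maximum principle it is largest at $a$ and smallest at $b$. Thus $|\nabla_eg|=|y(u)|\le y(a)-y(b)=\rho(e)$.

If $e$ is processed next, the Sherman--Morrison formula shows that $f(u)$ changes by
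\[
\Delta_e=-\frac{\xi_e}{1+\xi_e\rho(e)}\nabla_ef\,\nabla_eg
=-\Big(\xi_e-\frac{\xi_e^2\rho(e)}{1+\xi_e\rho(e)}\Big)\nabla_ef\,\nabla_eg.
\]
With $z_e=w_e|\nabla_ef||\nabla_eg|$, the four bounds give
\[
|\Delta_e|\le8F/k,\qquad|\E\Delta_e|\le4z_e/k,\qquad\E\Delta_e^2\le16Fz_e/k.
\]
Unprocessed edges still have weight $w_e$ in $K^{(i)}$. So Lemma~\ref{lem:overlap}, applied to $K^{(i)}$, bounds the sum of their values $z_e$ by $2\beta F$. The next edge is uniform among the $N-i$ unprocessed ones. The increment $f_{i+1}(u)-f_i(u)$ therefore has conditional mean at most $8\beta F/(k(N-i))$ in absolute value, and conditional second moment at most $32\beta F^2/(k(N-i))$.

We have $\beta\sum_{i<N}1/(N-i)=O(\log^{3/2}n)$. Up to time $\tau$, the conditional means thus sum to at most $\eta F/2$ in absolute value. Subtracting them leaves a martingale with increments at most $16F/k$ and total conditional variance $O(F^2\log^{3/2}(n)/k)$. By Freedman's inequality and a union bound over $u$, we get $\|f_\tau-f_0\|_\infty\le\eta F$ with high probability. When this and~\eqref{eq:spectral} hold, neither stopping condition is met at time $\tau$, and so $\tau=N$.
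\end{proof}

\subsection{The Index}\label{sec:index}
We replace a long random walk on $G$ by a short walk whose steps use different graphs. The graphs come from squaring and sparsifying, following Peng and Spielman~\cite{PS14}. We sample two-edge paths by their resistance, as do Cheng et al.~\cite{CCLPT15}.

\begin{lemma}\label{lem:chain}
Let $n^{-O(1)}\le\lambda\le1/2$. With high probability, in $\Ot(m)$ work and polylogarithmic depth, one can construct a \defn{chain} of column-stochastic matrices $W_0,\dots,W_{J-1}$, with $J=O(\log n)$. The matrix $W_0$ is a convex combination of $I$ and $AD^{-1}$, and each of the others has $O(n\log^5n)$ nonzeros. For every fixed $r\ge0$, with high probability,
\[
\|D^{-1}W_{J-1}\cdots W_0r-R_\lambda r\|_\infty\le\tfrac15\|R_\lambda r\|_\infty.
\]
\end{lemma}
\begin{proof}
Set $\gamma_0=\lambda/2$ and $\gamma_{j+1}=\frac34\gamma_j(2-\gamma_j)$. This sequence stays below $2/3$, and it grows by a factor of at least $1.005$ while it is below $0.66$. Let $J=O(\log n)$ be the first index with $\gamma_J\ge0.66$. Put $\eta=1/(100J)$, and let $k=O(\log^5n)$ be as in Lemma~\ref{lem:sampling}.

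We construct matrices $K_j=L_j+\gamma_jD$, where $L_j$ is a Laplacian and
\begin{equation}\label{eq:diag}
K_j(v,v)\le0.76\,d(v)\qquad\text{for all }v.
\end{equation}
We start with $K_0=M_\lambda/2$. By~\eqref{eq:diag}, the matrix $B_j=D-K_j$ is entrywise nonnegative, and $\gamma_jD\preceq K_j\preceq1.6D$. Also $B_j\one=(1-\gamma_j)d$. Define
\[
W_j=\frac{(D+B_j)D^{-1}}{2-\gamma_j},\qquad
\widehat K_{j+1}=\tfrac34(D-B_jD^{-1}B_j)=\tfrac34(2K_j-K_jD^{-1}K_j).
\]
Then $W_j$ is column-stochastic, $W_0$ has the stated form, and
\begin{equation}\label{eq:square}
\widehat K_{j+1}=\frac{\gamma_{j+1}}{\gamma_j}W_jK_j,\qquad\widehat K_{j+1}\succeq0.3K_j.
\end{equation}
Moreover $\widehat K_{j+1}=L_H+\gamma_{j+1}D$. Here $H$ has, for each pair $\{a,b\}$ of distinct vertices and each $v\in V$, an edge $e$ between $a$ and $b$ of weight $w_e=\frac34B_j(a,v)B_j(v,b)/d(v)$. Edges of weight zero are omitted.

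\emph{Sampling.} Compute resistance estimates $\tilde\rho$ for the edges of $L_j$ with respect to $K_j$, and set $\tilde\rho(v,v)=0$. By~\eqref{eq:square} and the inequality $\rho_{K_j}(a,b)\le2\rho_{K_j}(a,v)+2\rho_{K_j}(v,b)$,
\[
q_e:=\tfrac{20}3kw_e\big(\tilde\rho(a,v)+\tilde\rho(v,b)\big)\ge kw_e\rho_{\widehat K_{j+1}}(e).
\]
Form $L_{j+1}$ by taking an independent $\mathrm{Poisson}(q_e)$ number of copies of each edge $e$, each of weight $w_e/q_e$.

This can be done without listing $H$. For every ordered pair $(a,v)$ adjacent in $L_j$, draw a Poisson number of samples with mean $5k(1-\gamma_j)B_j(a,v)\tilde\rho(a,v)$. This mean is at most $10k$. For each sample choose $b$ with probability proportional to $B_j(v,b)$, and discard the sample if $b=a$. The edge given by $\{a,b\}$ and $v$ arises from $(a,v)$ and from $(b,v)$, with total rate $q_e$. The sum of all the means is at most $20k\,\mathrm{tr}(K_j^{-1}L_j)\le20kn$. Hence $L_{j+1}$ has $O(kn)$ edges with high probability, and each level takes $\Ot(m)$ work and polylogarithmic depth.

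To apply Lemma~\ref{lem:sampling}, imagine splitting $e$ into $N_0$ parallel edges of weight $w_e/N_0$, each kept with probability $q_e/N_0$. This meets the hypothesis of that lemma. The laws $\mathrm{Bin}(N_0,q_e/N_0)$ and $\mathrm{Poisson}(q_e)$ are within total variation distance $q_e^2/N_0$. So the two sampling schemes are within distance $(20kn)^2/N_0$, which is negligible when $N_0$ is a large power of $n$. Lemma~\ref{lem:sampling} thus applies to $\widehat K_{j+1}$ and $K_{j+1}$. In particular $K_{j+1}(v,v)\le(1+\eta)\frac34d(v)$, which maintains~\eqref{eq:diag}.

\emph{Accuracy.} Let $\mu_0=r$, $\mu_{j+1}=W_j\mu_j$, and $f_j=\gamma_jK_j^{-1}\mu_j$. Then $f_0=R_\lambda r$. Write $F=\|f_0\|_\infty$. By~\eqref{eq:square} we also have $f_j=\gamma_{j+1}\widehat K_{j+1}^{-1}\mu_{j+1}$. The vector $\mu_{j+1}$ is nonnegative and is determined before $K_{j+1}$ is sampled. Lemma~\ref{lem:sampling} therefore gives $\|f_{j+1}-f_j\|_\infty\le\eta\|f_j\|_\infty$ with high probability. It follows that $\|f_J-f_0\|_\infty\le((1+\eta)^J-1)F\le0.011F$.

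Finally, $\mu_J=Df_J+L_Jf_J/\gamma_J$, and $L_J(v,v)\le0.1\,d(v)$ by~\eqref{eq:diag}. Since $f_J\ge0$, we get $\|D^{-1}\mu_J-f_J\|_\infty\le(0.1/0.66)\|f_J\|_\infty\le0.16F$. The two errors sum to less than $F/5$.
\end{proof}

Let $\ell=\lceil\log_2(2mn)\rceil$ and $\lambda_i=2^{i-\ell}$. The \defn{index} consists of independent chains for $\lambda_0,\dots,\lambda_{\ell-1}$. The matrices $W_0$ need not be stored. For the others we store prefix sums of the columns, so that a step of a walk takes $O(\log n)$ work. Lemma~\ref{lem:chain} yields the following bounds.

\begin{theorem}\label{thm:index}
With high probability, the index occupies $O(n\log^7n)$ words and is built in $\Ot(m)$ work and polylogarithmic depth.
\end{theorem}

\subsection{Finding a Region}\label{sec:cover}
A \defn{$\delta$-cover} of the seed $s$ is a vector $x\ge0$ with
\[
\chi_s-Lx\le\delta d.
\]
If each vertex $v$ sends $x(v)$ units of mass to each neighbor, then the unit of mass at $s$ is spread to density at most $\delta$. The definition does not involve $\alpha$, $T$, or $t$.

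Figure~\ref{alg:cover} shows how to compute a cover. It begins with a teleportation rate so small that PageRank is almost stationary, and doubles the rate in each iteration. If $\delta$ is very small, it reports that we can afford to use the whole graph.

\begin{figure}[t]
\begin{algorithmic}[1]
\Procedure{Cover}{$s$, $\delta$}
\State $\theta=$ the largest power of two that is at most $\delta/(\ell+3)$
\If{$\theta<1/m$} \Return ``whole graph''
\EndIf
\State $r_0=\chi_s$, \quad $N=\lceil C\theta^{-1}\log n\rceil$
\For{$i=0$ to $\ell-1$}
\State start $N$ independent walkers, each at $v$ with probability $r_i(v)$
\State move every walker through $W_0,\dots,W_{J-1}$ of the chain for $\lambda_i$
\State $S_i=\{v\mid\text{at least }N\theta d(v)/5\text{ walkers end at }v\}$
\State $x_i=((M_{\lambda_i})_{S_i})^{-1}(r_i)_{S_i}$, \quad $r_{i+1}=r_i-M_{\lambda_i}x_i$
\EndFor
\State \Return $\sum_ix_i$, with entries below $\theta/4$ replaced by $0$
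\EndProcedure
\end{algorithmic}
\caption{Computing a cover. A walker is dropped at the start with probability $1-\|r_i\|_1$.}\label{alg:cover}
\end{figure}

\begin{theorem}\label{thm:cover}
With high probability the index is \defn{good}, meaning that the following holds for every $s\in V$ and $\delta\in(0,1)$. With high probability over its own random choices, \textsc{Cover}$(s,\delta)$ takes $\Ot(1/\delta)$ work and polylogarithmic depth, and does one of two things. Either it returns ``whole graph'' and $m=O(\delta^{-1}\log n)$, or it returns a $\delta$-cover whose support has volume $O(\delta^{-1}\log^2n)$ and whose nonzero entries lie in $[n^{-O(1)},n^{O(1)}]$.
\end{theorem}
\begin{proof}
The first outcome is immediate, so fix $s$ and $\theta\ge1/m$. For now we take probabilities over both the index and the query. Let $x_i$ and $r_i$ denote the exact vectors determined by the sets $S_i$ that the algorithm selects.

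Counting walkers gives $\vol(S_i)\le5/\theta$. Hence $r_i$ has $O(\ell/\theta)$ nonzeros, and the bounds on volume, work, and depth follow. If $r_i\ge0$, then $x_i\ge0$, and $r_{i+1}$ equals $0$ on $S_i$ and $r_i+Ax_i$ elsewhere. So $r_{i+1}\ge0$ and $\|r_{i+1}\|_1=\|r_i\|_1-\lambda_id^\top x_i\le\|r_i\|_1$.

The linear map $r_i\mapsto r_{i+1}$ thus has $\ell_1$ operator norm at most $1$, so the errors that the solves introduce into the residuals only add up. The map $r_i\mapsto x_i$ has norm at most $n^{O(1)}$. We may therefore assume that all computed vectors are within $n^{-C}$ of the exact ones in $\ell_1$. The walkers start from the positive part of the computed $r_i$, scaled down if its mass exceeds $1$. This vector is within $\theta/20$ of $r_i$ in $\ell_1$.

We claim that, with high probability,
\begin{equation}\label{eq:invariant}
\|R_{\lambda_i}r_i\|_\infty\le\theta\qquad\text{for }0\le i\le\ell.
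\end{equation}
For $i=0$, let $f=R_{\lambda_0}\chi_s$. Since $d^\top f=1$, we have $\min f\le1/(2m)$. Given an edge $(a,b)$ with $f(a)>f(b)$, sum the equation $Lf=\lambda_0(\chi_s-Df)$ over the set $\{v\mid f(v)\ge f(a)\}$. This gives $f(a)-f(b)\le\lambda_0$. As $G$ is connected, $\max f\le1/(2m)+n\lambda_0\le1/m\le\theta$.

Now assume~\eqref{eq:invariant} for some $i<\ell$, and let $f=R_{\lambda_i}r_i$. The vector $r_i$ is independent of the chain for $\lambda_i$, so we may assume that the estimate of Lemma~\ref{lem:chain} holds for it. If $f(v)>\theta/2$, then a walker ends at $v$ with probability at least
\[
(\theta/2-\theta/5)d(v)-\theta/20\ge\theta d(v)/4.
\]
By the Chernoff bound, $v\notin S_i$ with probability at most $\exp(-N\theta/200)$. So with high probability $f\le\theta/2$ outside $S_i$. The vector $f'=R_{\lambda_i}r_{i+1}=f-\lambda_ix_i$ is nonnegative, equals $f$ outside $S_i$, and has $M_{\lambda_i}f'=0$ on $S_i$. The maximum principle gives $f'\le\theta/2$ everywhere. Since $R_{2\lambda}\le2R_\lambda$ entrywise, \eqref{eq:invariant} follows for $i+1$. We have also shown that $\lambda_ix_i\le f\le\theta\one$.

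At the end $\lambda_\ell=1$, so $r_\ell=(2D-A)R_1r_\ell\le2\theta d$. For $x=\sum_ix_i$ we obtain
\[
\chi_s-Lx=r_\ell+\sum_{i<\ell}\lambda_iDx_i\le(\ell+2)\theta d,\qquad\|x\|_\infty\le2\theta/\lambda_0.
\]
The returned vector is within $\theta/2$ of $x$ in $\ell_\infty$, which changes $Lx$ by at most $\theta d$. It is therefore a $\delta$-cover with entries in the stated range.

It remains to treat all queries at once. The procedure depends only on $(s,\theta)$, and there are at most $n^2$ such pairs with $\theta\ge1/m$. Choose the constants so that each pair fails with probability at most $n^{-2c'-2}$. By Markov's inequality and a union bound, with probability at least $1-n^{-c'}$ over the index, every pair has conditional failure probability at most $n^{-c'}$.
\end{proof}

Goodness is a property of the index alone. The guarantees below therefore also hold for queries chosen after seeing earlier answers.

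\subsection{Nibble}\label{sec:nibble}
The version of Nibble in~\cite{SRFM16} approximates $W^T\chi_s$ by taking $T$ steps and discarding entries below $\epsilon d(v)$ at each one. We approximate the same distribution by the walk that is killed when it leaves the support of a cover. The first lemma shows that the walk is small outside this support at all times.

\begin{lemma}\label{lem:outside}
Let $x$ be a $\delta$-cover of $s$ with $0<\delta<1$, let $U=\supp\,x$, and let $k=\lceil\log_2(1/\delta)\rceil$. For every integer $j\ge0$,
\[
0\le W^j\chi_s-(W_U)^j(\chi_s)_U\le200k^2\delta\,d.
\]
\end{lemma}
\begin{proof}
We first show that $(W^j\chi_s)(u)\le200k^2\delta d(u)$ for $u\notin U$. For $j=0$ this holds because $(Lx)(u)\le0$. Let $j\ge1$.

The matrix $D^{-1/2}WD^{1/2}$ is symmetric with eigenvalues $\mu_i\in[0,1]$. So for integers $z\ge1$,
\[
(W^z\chi_s)(u)/d(u)=y(z):=\sum_{\mu_i>0}c_i\mu_i^z,
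\]
where $\sum|c_i|\le1$ by Cauchy--Schwarz. For every $\lambda>0$ we have $\chi_s\le M_\lambda x+\delta d$, and hence $R_\lambda\chi_s\le\lambda x+\delta\one$. Thus $\pr_\alpha(\chi_s)(u)\le\delta d(u)$ for every $\alpha$. Take $\alpha=1/(3j)$. Then $(1-\alpha)^z\ge1/2$ for integers $0\le z\le3j/2$, which gives
\begin{equation}\label{eq:average}
\sum_{z\in\mathbb Z\cap[j,3j/2]}y(z)\le6j\delta.
\end{equation}
The terms are nonnegative, so we are done if $j\le16k^2$.

Suppose $j>16k^2$. The function $y$ is entire, and $|y|\le1$ when $\mathrm{Re}\,z\ge0$. By Cauchy's estimates, its degree-$k$ Taylor polynomial $q$ at $j$ is within $2^{-k}\le\delta$ of $y$ on $[j,3j/2]$. Let $Q$ be the maximum of $|q|$ on this interval. Markov's inequality for polynomials gives $|q'|\le4k^2Q/j$ there. So $|q|\ge Q/2$ on a subinterval of length $j/(8k^2)$, which contains at least $j/(16k^2)$ integers. At those integers $y\ge Q/2-\delta$. Now~\eqref{eq:average} gives $Q/2-\delta\le96k^2\delta$, and so $y(j)=q(j)\le Q\le200k^2\delta$.

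Let $g_j$ be the difference in the statement. Outside $U$ it equals $W^j\chi_s$. On $U$ we have $g_0=0$ and $g_{j+1}=Wg_j$. Since $W\ge0$ and $Wd=d$, the lemma follows by induction.
\end{proof}

To evaluate the killed walk in few rounds, write $W_U=D_U^{1/2}(I-X)D_U^{-1/2}$, where $X=\frac12D_U^{-1/2}L_UD_U^{-1/2}$ has spectrum in $[0,1]$. We approximate functions of $X$ by polynomials in a resolvent. For the exponential, this method is due to Saff, Sch\"onhage, and Varga~\cite{SSV75} and Orecchia, Sachdeva, and Vishnoi~\cite{OSV12}. We give a short proof that also covers powers.

\begin{lemma}\label{lem:rational}
Let $U\subseteq V$ and $0<T\le n^{O(1)}$. Let $\varphi(y)=\ee^{-Ty}$, or let $\varphi(y)=(1-y)^T$ with $T$ an integer. Given $g$ with $\|g\|_2\le1$ and $\zeta\ge n^{-O(1)}$, one can compute $\varphi(X)g$ to $\ell_2$ error $\zeta$ in $\Ot(\vol(U))$ work and polylogarithmic depth, with high probability.
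\end{lemma}
\begin{proof}
In both cases $|\varphi(y)|\le\ee^{T|y|}$ for complex $y$, and $0\le\varphi(y)\le\ee^{-Ty}$ for $y\in[0,1]$. Let $k=O(\log n)$ be a positive integer with $3\ee^{-k/8}\le\zeta/2$. Put $a=T/k$ and substitute $z=ay/(1+ay)$, so that $Ty=kz/(1-z)$.

The function $\Phi(z)=\varphi(y)$ is analytic for $|z|<1$, and $|\Phi|\le\ee^k$ for $|z|\le1/2$. Its $i$th Taylor coefficient at $0$ is therefore at most $\ee^k2^i$ in absolute value. So its Taylor polynomial $P$ of degree $3k$ satisfies $|P-\Phi|\le\ee^{-k}$ on $[0,1/4]$ and $|P|\le\ee^{4k}$ on $[0,1]$. The polynomial $\omega(z)=\Pr[\mathrm{Bin}(640k,z)\le120k]$ maps $[0,1]$ into $[0,1]$. By Hoeffding's bound, $1-\omega\le\ee^{-5k}$ on $[0,1/8]$ and $\omega\le\ee^{-5k}$ on $[1/4,1]$. For $y\in[0,1]$ we have $z\in[0,1)$ and $0\le\Phi(z)\le\ee^{-kz}$, so
\[
|\omega P-\Phi|\le\omega|P-\Phi|+(1-\omega)\Phi\le2\ee^{-k}+\ee^{-k/8}\le\zeta/2.
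\]
It thus suffices to evaluate $(\omega P)(Z)g$, where $Z=I-(I+aX)^{-1}$. The polynomial $\omega P$ has degree $O(k)$. Its coefficients have size at most $\ee^{O(k)}=n^{O(1)}$ and can be found with $k^{O(1)}$ operations. In Horner's rule, each multiplication by $Z$ is one solve with $(D+\frac a2L)_U$. The solver errors only add up, because $\|Z\|\le1$.
\end{proof}

\begin{theorem}\label{thm:nibble}
Given a good index, a seed $s$, an error $\epsilon$, and an integer $T\ge1$, with $1/\epsilon$ and $T$ polynomially bounded, an $\epsilon$-approximation of $W^T\chi_s$ can be computed in $\Ot(1/\epsilon)$ work and polylogarithmic depth, with high probability.
\end{theorem}
\begin{proof}
Choose $\delta=\Theta(\epsilon/\log^2(2/\epsilon))$ so that the error in Lemma~\ref{lem:outside} is at most $\epsilon d/8$. Run \textsc{Cover}$(s,\delta)$. Let $U$ be the support of the cover, or $U=V$ if the answer is ``whole graph''. Apply Lemma~\ref{lem:rational} to $g=D_U^{-1/2}(\chi_s)_U$ with $\zeta=\epsilon/8$, and multiply the result by $D_U^{1/2}$. This gives $\tilde p$ with $|\tilde p-\pi|\le\epsilon d/4$, where $\pi=W^T\chi_s$. Return $p=(\tilde p-\frac34\epsilon d)^+$. Then $0\le\pi-p\le\epsilon d$. On the support of $p$ we have $\pi\ge\epsilon d/2$, so its volume is at most $2/\epsilon$.
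\end{proof}

\subsection{PR-Nibble}\label{sec:pr}
PR-Nibble returns a vector $p=\pr_\alpha(\chi_s-r)$ whose residual satisfies $0\le r\le\epsilon d$~\cite{ACL06,SRFM16}. This implies $0\le\pr_\alpha(\chi_s)-p\le\epsilon d$, because $\pr_\alpha(d)=d$. The clustering analysis of~\cite{ACL06} uses the residual condition itself. We now obtain this condition together with support volume at most $2/\epsilon$.

Let $\lambda=2\alpha/(1-\alpha)$. Given a set $U$ and positive \defn{absorption rates} $\kappa$ on $U$, define
\[
y_\kappa=\big((M_\lambda)_U+\diag(\kappa)\big)^{-1}(\chi_s)_U,\qquad r_\kappa=\chi_s-M_\lambda y_\kappa.
\]
A cover supplies rates for which $r_\kappa$ is small. The algorithm in Figure~\ref{alg:pr} then raises the rate wherever there is room for more residual. After $O(\log n)$ rounds, $y_\kappa$ is negligible outside a set of volume $2/\epsilon$.

\begin{figure}[t]
\begin{algorithmic}[1]
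\Procedure{Indexed-PR-Nibble}{$s$, $\alpha$, $\epsilon$}
\State $\lambda=2\alpha/(1-\alpha)$, \quad $\delta=0.9\epsilon$, \quad $\tau=\epsilon/(20(2+\lambda))$
\State $x=\textsc{Cover}(s,\delta)$
\If{$x$ is ``whole graph''} $U=V$, \quad $\kappa=\delta\lambda d$
\Else{} $U=\supp\,x$, \quad $\kappa(v)=\delta d(v)/x(v)$ for $v\in U$
\EndIf
\State $Q=$ the least positive integer with $1.1^Q\kappa(v)\ge2/\tau$ for all $v\in U$
\For{$i=1$ to $3Q$}
\State compute $\tilde y\approx y_\kappa$ by a solve
\State multiply $\kappa(v)$ by $1.1$ for all $v\in U$ with $\kappa(v)\tilde y(v)\le0.8\epsilon d(v)$
\EndFor
\State compute $\tilde y\approx y_\kappa$ by a solve, and set $z=(\tilde y-\tau\one)^+$
\State \Return $p=\lambda Dz$
\EndProcedure
\end{algorithmic}
\caption{PR-Nibble with an index.}\label{alg:pr}
\end{figure}

\begin{theorem}\label{thm:pr}
Given a good index, a seed $s$, and $\alpha,\epsilon\in(0,1)$ with $1/\alpha$, $1/(1-\alpha)$, and $1/\epsilon$ polynomially bounded, the following holds with high probability. The algorithm in Figure~\ref{alg:pr} takes $\Ot(1/\epsilon)$ work and polylogarithmic depth, and returns $p\ge0$ such that, for some vector $r$,
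\[
p=\pr_\alpha(\chi_s-r),\qquad0\le r\le\epsilon d,\qquad\vol(\supp\,p)\le2/\epsilon.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cover}, $\vol(U)=\Ot(1/\epsilon)$ and the initial rates lie in $[n^{-O(1)},n^{O(1)}]$. Hence $Q=O(\log n)$, and the rates stay in such a range. This gives the work and depth. It also lets us assume that every solve has $\|\tilde y-y_\kappa\|_\infty\le\zeta$, where $\zeta\|\kappa\|_\infty\le0.01\epsilon$ and $\zeta\le\lambda\tau/(2(2+\lambda))\le\tau/2$.

The vector $r_\kappa$ equals $\kappa\cdot y_\kappa$ on $U$ and $\chi_s+Ay_\kappa$ outside $U$. Thus $r_\kappa\ge0$ and $\|r_\kappa\|_1=1-\lambda d^\top y_\kappa\le1$. We claim that $r_\kappa\le\delta d$ throughout.

If $x$ is a cover, then initially $M_\lambda x+\kappa\cdot x\ge Lx+\delta d\ge\chi_s$ on $U$, so $y_\kappa\le x$. Hence $r_\kappa\le\kappa\cdot x=\delta d$ on $U$, and $r_\kappa\le\chi_s+Ax=\chi_s-Lx\le\delta d$ outside $U$. In the other case $y_\kappa\le M_\lambda^{-1}d=\one/\lambda$, which again gives the claim initially. Raising rates cannot increase any entry of $y_\kappa$. So $r_\kappa(v)$ can grow only if $\kappa(v)$ is raised, and then its new value is at most $1.1\cdot0.81\epsilon d(v)<\delta d(v)$. This proves the claim.

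Next we bound the support. A vertex of $U$ whose rate is not raised in a round has $r_\kappa(v)\ge0.79\epsilon d(v)$ at the start of that round. Such vertices have total volume at most $1/(0.79\epsilon)$. The vertices passed over in at least $2Q$ of the $3Q$ rounds therefore have volume at most $1.5/(0.79\epsilon)<2/\epsilon$. Every other $v\in U$ ends with $\kappa(v)\ge2/\tau$. For it, $y_\kappa(v)=r_\kappa(v)/\kappa(v)\le\tau/2$, and so $z(v)=0$.

Finally let $r=\chi_s-M_\lambda z$, so that $p=DR_\lambda(\chi_s-r)=\pr_\alpha(\chi_s-r)$. Since $\|z-y_\kappa\|_\infty\le2\tau$, we have $r\le r_\kappa+2\tau(2+\lambda)d\le\epsilon d$. If $z(v)=0$, then $r(v)=\chi_s(v)+(Az)(v)\ge0$. If $z(v)>0$, then $z\ge\tilde y-\tau\one$ with equality at $v$, and so
\[
(M_\lambda z)(v)\le(M_\lambda\tilde y)(v)-\lambda\tau d(v)\le(M_\lambda y_\kappa)(v)+\big((2+\lambda)\zeta-\lambda\tau\big)d(v)\le(M_\lambda y_\kappa)(v).
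\]
Thus $r(v)\ge r_\kappa(v)\ge0$ in this case too.
\end{proof}

To turn the vector into a cluster, we use two known results. Let $S$ be a set with $\vol(S)\le m$ and $\phi(S)\le\alpha/10$. Andersen, Chung, and Lang~\cite{ACL06} show that $S$ has a subset $S'$ of at least half its volume with the following property. If $s\in S'$ and $p=\pr_\alpha(\chi_s-r)\ge0$ with $0\le r\le d/(10\vol(S))$, then a sweep cut of $p$ has conductance $O(\sqrt{\alpha\log m})$. Shun et al.~\cite[Theorem~1]{SRFM16} compute the best sweep cut of a vector with support $Y$ in $O(|Y|\log|Y|+\vol(Y))$ work and $O(\log\vol(Y))$ depth, with high probability. Taking $\alpha=10\phi$ and $\epsilon=1/(10k)$ in Theorem~\ref{thm:pr} gives the following.

\begin{corollary}\label{cor:cluster}
Suppose we are given a good index, $k\le m$, and $\phi\le1/20$. Let $S$ be any nonempty set with $\vol(S)\le k$ and $\phi(S)\le\phi$. For seeds in a subset of $S$ of at least half its volume, a set of volume at most $20k$ and conductance $O(\sqrt{\phi\log n})$ can be found in $\Ot(k)$ work and polylogarithmic depth, with high probability.
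\end{corollary}

Queries only read the index, so they can run concurrently. Any $q\le n^{O(1)}$ queries with error $\epsilon$ thus take $\Ot(m+q/\epsilon)$ work and polylogarithmic depth in total, including the preprocessing.

\subsection{Heat Kernel PageRank}\label{sec:hk}
HK-PR~\cite{KG14} approximates $h_t$ to error $\epsilon d$ by expanding its Taylor series one term at a time. The argument of Section~\ref{sec:nibble} avoids this expansion.

\begin{theorem}\label{thm:hk}
Given a good index, a seed $s$, an error $\epsilon$, and $t>0$, with $1/\epsilon$ and $t$ polynomially bounded, an $\epsilon$-approximation of $h_t$ can be computed in $\Ot(1/\epsilon)$ work and polylogarithmic depth, with high probability.
\end{theorem}
\begin{proof}
Choose $U$ as in the proof of Theorem~\ref{thm:nibble}. The vector $h_t$ is the average of $W^j\chi_s$ over $j\sim\mathrm{Poisson}(2t)$. Averaging Lemma~\ref{lem:outside} shows that it is within $\epsilon d/8$ of
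\[
\exp(-2t(I-W_U))(\chi_s)_U=D_U^{1/2}\exp(-2tX)D_U^{-1/2}(\chi_s)_U,
\]
and the two vectors are equal if $U=V$. Apply Lemma~\ref{lem:rational} with $\varphi(y)=\ee^{-2ty}$ and $\zeta=\epsilon/8$, and round as in Theorem~\ref{thm:nibble}.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We now show that the index cannot be omitted or made much smaller. The algorithm has free access to a string of $B$ bits, which may depend on the graph in an arbitrary, possibly randomized way, but not on the seed. In each \defn{round} it reads the adjacency lists of a set of vertices. All other computation is free. An algorithm with work $Q$ and depth $R$ reads at most $Q$ lists in at most $R$ rounds. The proof combines pointer chasing with the known device of guessing the advice and solving many instances (see, e.g.,~\cite{CGLQ20}).

\begin{theorem}\label{thm:lower}
Let $h\ge3$ be an integer, $n\ge10h$, $\alpha=1/(64h^2+1)$, and $\epsilon=1/(192h)$. Suppose an algorithm with a $B$-bit index reads at most $Q$ adjacency lists in at most $h-2$ rounds. Suppose that for every labeled $n$-cycle and every seed $s$, it returns $p$ with $|p-\pr_\alpha(\chi_s)|\le\epsilon d$ with probability at least $2/3$. Then
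\[
B\ge\Big\lfloor\frac n{100h(Q+96h)}\Big\rfloor.
\]
\end{theorem}
\begin{proof}
Here $\lambda=1/(32h^2)$. Let $f=R_\lambda\chi_s$, let $f_i$ be its value at distance $i$ from $s$, and let $F_i$ be its sum over the vertices within distance $i$. For $i<4h$, summing $Lf=\lambda(\chi_s-2f)$ over those vertices gives $2(f_i-f_{i+1})=\lambda(1-2F_i)$. So $0\le f_i-f_{i+1}\le\lambda/2$. If $f_0<1/(32h)$, then $F_i\le1/4$ for all $i<4h$, and hence $f_0\ge4h\cdot\lambda/4=1/(32h)$, a contradiction. Therefore $f_h\ge1/(32h)-h\lambda/2=3\epsilon$.

For a correct output, the set $\{v\mid p(v)\ge2\epsilon d(v)\}$ thus contains every vertex within distance $h$ of $s$. It has at most $96h$ elements, because $f\ge\epsilon$ on it. Let the algorithm read up to $96h$ of these vertices in one more round. It now reads at most $Q'=Q+96h$ lists in at most $h-1$ rounds. Say that it \emph{succeeds} if it reads a vertex at distance exactly $h$ from the seed. This happens with probability at least $2/3$.

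Let $g=\lfloor n/(100hQ')\rfloor$, and assume $g\ge1$. Place the labels on the cycle uniformly at random, and run $g$ queries in turn with independent uniform seeds and independent coins. By Jensen's inequality, all succeed with probability at least $(2/3)^g$. Now replace the index by a uniformly random string, still enforcing the limits on reads and rounds. All queries then succeed with probability at least $2^{-B}(2/3)^g$. We show that this probability is at most $(1/3)^g$, which gives $B\ge g$.

Call a label \emph{seen} once it has been a seed, has been read, or has appeared in a list that was read. Reveal the position of every seen label. At most $4gQ'\le n/(25h)$ labels are ever seen. Given the history, an unseen label is uniform over the unrevealed positions. Consider two events for the current query.
\begin{enumerate}
\item[(a)] Its seed is within distance $2h$ of a label seen in an earlier query.
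\item[(b)] In some round it reads a label that was unseen at the start of the round and lies within distance $2h$ of the seed.
\end{enumerate}
Given the earlier queries, (a) has probability at most $(4h+1)/(25h)\le1/5$, and (b) has probability at most $Q'(4h+1)/(0.96n)<0.06$. Suppose neither occurs. By induction on $j$, after $j$ rounds every seen label within distance $2h-j$ of the seed is within distance $j$ of it. Taking $j=h-1$ shows that the query fails. So each query succeeds with conditional probability less than $1/3$.
\end{proof}

Suppose that $Q=\Ot(1/\epsilon)$. For $h\le n^{1/3}$ the bound is positive, so an algorithm with no index needs depth $\Omega(h)=\Omega(1/\sqrt\alpha)=\Omega(1/\epsilon)$ on these instances. If the depth is polylogarithmic, we may take $h=\polylog(n)$ and conclude that $B\ge n/\polylog(n)$. The proof also shows that a correct output has more than $2h$ nonzeros, so writing it takes $\Omega(1/\epsilon)$ work with any index.

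\section{Other Related Work}\label{sec:related}
Indexes of stored random walks have long been used for personalized PageRank~\cite{FRCS05}, also in combination with local pushes~\cite{WYXWY17}. Yang et al.~\cite{YXWBZL19} combine pushes and walks for the heat kernel, with work linear in $t$. \L\k{a}cki et al.~\cite{LMOS20} and Kapralov et al.~\cite{KLNT21} generate long walks in few massively parallel rounds, and the latter apply this to local clustering. Their algorithms operate on the whole graph, with total space at least $m$ times a polynomial in the walk length. Both papers move gradually away from the stationary distribution, as \textsc{Cover} does.

Wei and Yang~\cite{WY26} use fast linear solvers on an explored set to compute local PageRank, and so do~\cite{CWY26,LXYZ26}. The inequality that defines a cover is the obstacle condition of the divisible sandpile~\cite{LP09}. It is closely related to $\ell_1$-regularized PageRank~\cite{FRSCM19}. The rate updates in Section~\ref{sec:pr} resemble proportional allocation~\cite{AZM18}.

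Lemma~\ref{lem:overlap} is in the spirit of the localization bounds for electrical flows of Schild, Rao, and Srivastava~\cite{SRS18} and Gurel-Gurevich, Nachmias, and Sachdeva~\cite{GNS26}. Testing a Green's function against its own logarithm is a known device, used recently by Chiclana~\cite{Chiclana26}. Kyng and Sachdeva~\cite{KS16} analyze repeated sampling with matrix martingales to obtain spectral guarantees, whereas Lemma~\ref{lem:sampling} follows a single entry of the solution.

\section{Conclusion}\label{sec:conclusion}
On connected, unweighted, undirected graphs and for polynomially bounded parameters, an index of $\Ot(n)$ words suffices to approximate the diffusions behind Nibble, PR-Nibble, and HK-PR in $\Ot(1/\epsilon)$ work and polylogarithmic depth. For PageRank, the index size is optimal for these query bounds up to polylogarithmic factors. It remains to determine the best depth for smaller indexes, to maintain the index as the graph changes, and to reduce the logarithmic factors enough for practical use.

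\end{document}
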